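\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand*\diff{\mathop{}\!\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Couplings of Maximum Rényi Entropy:\\ A Short Proof of the Row-by-Row Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Among the couplings of two probability vectors of lengths $p$ and $q$, exactly one has the least sum of squares, or equivalently the largest Rényi entropy of order~$2$. Bertrand (2026) gave an algorithm that computes this coupling and its Lagrange multipliers in fewer than $p$ iterations. We give a short, self-contained proof of his theorem. Each iteration truncates one row of an additive matrix, and truncated rows can be compared by their sums alone, so the staircase of zeros never has to be tracked. As complements, we determine the exact number of iterations and give a closed-form sampler for the optimal coupling.
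\end{abstract}

\medskip
\noindent\textbf{Keywords:} Rényi entropy $\cdot$ Index of coincidence $\cdot$ Transportation polytope $\cdot$ Thresholding

\smallskip
\noindent\textbf{Mathematics Subject Classification (2020):} 90C20 $\cdot$ 94A17 $\cdot$ 60E05

\section{Introduction}\label{sec:intro}

Fix two probability vectors $\mu\in\mathbb{R}^p$ and $\nu\in\mathbb{R}^q$. After deleting null coordinates and relabelling the others, we have
\begin{equation}\label{eq:order}
0<\mu_1\le\dots\le\mu_p,\qquad 0<\nu_1\le\dots\le\nu_q.
\end{equation}
A real $p\times q$ matrix \emph{has marginals $(\mu,\nu)$} if each row $u$ sums to $\mu_u$ and each column $v$ sums to $\nu_v$. The non-negative matrices with these marginals are the couplings of $\mu$ and $\nu$, and they form the transportation polytope $\mathcal{S}_{\mu,\nu}$. The index of coincidence of a coupling $\pi$ is $IC(\pi)=\sum_{u,v}\pi_{u,v}^2$, and its Rényi entropy of order~$2$ is $-\log IC(\pi)$.

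\begin{problem}[Coupling of maximum Rényi entropy]\label{pb:main}
Find the minimizer $\pi^*$ of $IC$ on $\mathcal{S}_{\mu,\nu}$.
\end{problem}

If negative entries are allowed, the minimizer is an explicit matrix $\pi^+$ (Definition~\ref{def:plus}). Bertrand~\cite{bertrand} starts from $\pi^+$ and corrects one row at a time, updating a matrix of Lagrange multipliers as he goes. His main theorem \cite[Theorem~5.5]{bertrand} says that this procedure reaches $\pi^*$ in fewer than $p$ iterations, for all marginals. That theorem is the subject of this note.

\paragraph{Relation to earlier work.}
Minimum-norm problems on transportation polytopes were studied by Bachem and Korte~\cite{bachem}. Romero~\cite{romero} treated Problem~\ref{pb:main} without the sign constraint. Calvillo and Romero~\cite{calvillo} then obtained a row-by-row algorithm for the constrained problem, by a geometric argument that uses projections and produces no multipliers. (For these two papers we rely on the account in~\cite{bertrand}.) Bertrand's proof carries nine invariants through the loop \cite[Lemma~5.4, Appendices~D and~E]{bertrand}. Its central task is to control the index at which each future row will be cut, so that the zeros form a staircase.

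Several of our ingredients are known. The optimality criterion of Proposition~\ref{prop:criterion} is standard in quadratically regularized optimal transport; see~\cite{blondel} and \cite[Theorem~2.11]{lorenz}. Lemma~\ref{lem:threshold} is the classical threshold rule for Euclidean projection onto a simplex~\cite{held,wang}. We reprove both. The update~\eqref{eq:potentials} of the row and column multipliers is that of \cite[Appendix~D]{bertrand}, in other notation.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A short proof.} We prove Bertrand's theorem, including the validity of the multipliers that his algorithm computes (Theorem~\ref{th:main}). The invariant is that finished rows have entries $\max(a_u+b_v,0)$ and unfinished rows have entries $a_u+b_v$. One comparison of row sums (Lemma~\ref{lem:compare}) gives both its preservation and the termination of the loop. This replaces the whole analysis of the staircase, including a step of the original argument that fails as written (Remark~\ref{rem:gap}).
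\item \textbf{Two complements.} We count the iterations exactly (Proposition~\ref{prop:count}). We also give a formula and a sampler for $\pi^*$ (Proposition~\ref{prop:sampler}); such a sampler is asked for in \cite[Section~7]{bertrand}. Neither is used in the proof of the theorem.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:form} records two facts about truncated additive matrices. Section~\ref{sec:general} states the algorithm, proves the theorem and works through an example. The complements are stated in Section~\ref{sec:count} and proved in the appendices.

\section{Additive Matrices and Their Truncations}\label{sec:form}

Write $(x)_+=\max(x,0)$. A matrix is \emph{additive} if its entries are $a_u+b_v$ for some $a\in\mathbb{R}^p$ and $b\in\mathbb{R}^q$. The algorithm starts from the following additive matrix, which has marginals $(\mu,\nu)$ but may have negative entries. Its superscript, kept from~\cite{bertrand}, does not denote a positive part.

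\begin{definition}[Indeterminacy]\label{def:plus}
For $1\le u\le p$ and $1\le v\le q$, let
\[
\pi^+_{u,v}=\frac{\mu_u}{q}+\frac{\nu_v}{p}-\frac1{pq}.
\]
\end{definition}

\begin{proposition}[Optimality criterion]\label{prop:criterion}
Suppose that $m_{u,v}=(a_u+b_v)_+$ has marginals $(\mu,\nu)$. Then $m$ is the unique solution of Problem~\ref{pb:main}, and $r_{u,v}:=m_{u,v}-a_u-b_v$ satisfies the Karush--Kuhn--Tucker (KKT) conditions
\begin{equation}\label{eq:kkt}
m_{u,v}=a_u+b_v+r_{u,v},\qquad r_{u,v}\ge0,\qquad r_{u,v}\,m_{u,v}=0.
\end{equation}
\end{proposition}

\begin{proof}
Conditions~\eqref{eq:kkt} hold because $r_{u,v}=(-a_u-b_v)_+$. Let $\pi\in\mathcal{S}_{\mu,\nu}$. The rows and columns of $\pi-m$ sum to zero, so $\pi-m$ is orthogonal to the additive matrix $m-r$ for the entrywise inner product. Hence
\[
IC(\pi)-IC(m)-\|\pi-m\|^2=2\langle m,\pi-m\rangle=2\langle r,\pi-m\rangle=2\langle r,\pi\rangle\ge0.\qedhere
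\]
\end{proof}

\begin{lemma}[Comparison by sums]\label{lem:compare}
Let $b\in\mathbb{R}^q$ and $x,x'\in\mathbb{R}$. If $0<\sum_v(x+b_v)_+\le\sum_v(x'+b_v)_+$, then $x\le x'$.
\end{lemma}

\begin{proof}
Lowering $x$ increases no term of the first sum, and strictly decreases each positive term.
\end{proof}

\section{The Construction for Arbitrary Marginals}\label{sec:general}

\subsection{Statement of the Algorithm}

Algorithm~\ref{alg:main} is Algorithm~2 of~\cite{bertrand} with its subroutine written out. In the notation of that paper, $k=q_l(m)$, $t=-\Delta^l/(q-q_l)$, and $y_v=\Delta^l_v$ for $v\le k$. The subroutine there does nothing when row $l$ is non-negative. The same holds below, because such a row gives $k=0$ and $t=0$.

\begin{algorithm}[ht]
\caption{Bertrand's row-by-row construction}\label{alg:main}
\begin{algorithmic}
\STATE $m\leftarrow\pi^+$, \quad $r\leftarrow0$, \quad $l\leftarrow1$
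\WHILE{$m$ has a negative entry}
  \STATE $y\leftarrow$ row $l$ of $m$, \quad $n\leftarrow p-l$
  \STATE $k\leftarrow\min\{0\le j\le q-1 : (q-j)\,y_{j+1}+y_1+\dots+y_j\ge0\}$
  \STATE $t\leftarrow-(y_1+\dots+y_k)/(q-k)$
  \FOR{$1\le v\le k$}
    \STATE $m_{l,v}\leftarrow0$, \quad and \quad $m_{u,v}\leftarrow m_{u,v}+y_v/n$ for all $u>l$
    \STATE $r_{l,v}\leftarrow(t-y_v)(1+1/n)$, \quad and \quad $r_{u,v}\leftarrow r_{u,v}+(t-y_v)/n$ for all $u<l$
  \ENDFOR
  \FOR{$k<v\le q$}
    \STATE $m_{l,v}\leftarrow y_v-t$, \quad and \quad $m_{u,v}\leftarrow m_{u,v}+t/n$ for all $u>l$
  \ENDFOR
  \STATE $l\leftarrow l+1$
\ENDWHILE
\RETURN $m,r$
\end{algorithmic}
\end{algorithm}

The only role of the cut index $k$ is to single out the entries of $y$ that lie below $t$.

\begin{lemma}[The cut is a threshold]\label{lem:threshold}
If $y$ is non-decreasing and has positive sum, then $k$ exists, $y_v<t$ for $v\le k$, and $y_v\ge t$ for $v>k$.
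\end{lemma}

\begin{proof}
Let $f(j)=(q-j)y_{j+1}+y_1+\dots+y_j$. The index $k$ exists since $f(q-1)=\sum_vy_v>0$. By its definition, $(q-k)(y_{k+1}-t)=f(k)\ge0$ and, if $k\ge1$, $(q-k)(y_k-t)=f(k-1)<0$. The monotonicity of $y$ gives the remaining inequalities.
\end{proof}

\subsection{Invariant and Correctness}

\begin{definition}[Stage $l$]\label{def:stage}
Let $1\le l\le p$. A pair $(m,r)$ is \emph{at stage $l$} if $m$ has marginals $(\mu,\nu)$ and there are $a\in\mathbb{R}^p$ and a non-decreasing $b\in\mathbb{R}^q$ such that, for all $u$ and $v$,
\begin{equation}\label{eq:stage}
m_{u,v}-r_{u,v}=a_u+b_v,
\qquad
m_{u,v}=\begin{cases}(a_u+b_v)_+&\text{if }u<l,\\ a_u+b_v&\text{if }u\ge l.\end{cases}
\end{equation}
\end{definition}

An iteration truncates row $l$ and lowers some of the $b_v$. The point of the next proof is that it lowers $b_v$ only in columns where all the truncated rows vanish.

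\begin{lemma}[Invariant of Algorithm~\ref{alg:main}]\label{lem:step}
If $(m,r)$ is at stage $l<p$, then iteration $l$ is well defined and its result $(\tilde m,\tilde r)$ is at stage $l+1$.
\end{lemma}

\begin{proof}
The row $y_v=a_l+b_v$ is non-decreasing with sum $\mu_l>0$, so Lemma~\ref{lem:threshold} applies. Thus the new row $l$ is $(y_v-t)_+$, and its sum is $\sum_{v>k}(y_v-t)=\mu_l$ by the definition of $t$. Put $d_v=(t-y_v)_+$, which equals $t-y_v$ for $v\le k$ and $0$ for $v>k$. By~\eqref{eq:stage}, $r$ vanishes on the rows $u\ge l$, so the iteration reads
\[
\begin{array}{c|ccc}
 & u<l & u=l & u>l\\ \hline
\tilde m_{u,v}-m_{u,v} & 0 & d_v-t & (t-d_v)/n\\
\tilde r_{u,v}-r_{u,v} & d_v/n & d_v+d_v/n & 0
\end{array}
\]
The change in row $l$ of $m$ has sum zero, and its opposite is shared equally among the $n$ rows below. Hence $\tilde m$ has marginals $(\mu,\nu)$. Subtracting the two lines of the table gives $\tilde m_{u,v}-\tilde r_{u,v}=\tilde a_u+\tilde b_v$, where
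\begin{equation}\label{eq:potentials}
\tilde b_v=b_v-\frac{d_v}{n},
\qquad
\tilde a_u=\begin{cases}a_u&\text{if }u<l,\\ a_l-t&\text{if }u=l,\\ a_u+t/n&\text{if }u>l.\end{cases}
\end{equation}
The vector $\tilde b$ is non-decreasing because $d$ is non-increasing. For $u>l$ we have $\tilde r_{u,v}=0$, so $\tilde m_{u,v}=\tilde a_u+\tilde b_v$, as required.

Now let $u\le l$. We know that $\tilde m_{u,v}=(\tilde a_u+b_v)_+$, and must show that $b_v$ can be replaced by $\tilde b_v$. Rows $u$ and $l$ of $\tilde m$ have sums $0<\mu_u\le\mu_l$, so $\tilde a_u\le\tilde a_l$ by Lemma~\ref{lem:compare}. If $d_v=0$, then $\tilde b_v=b_v$. If $d_v>0$, then
\[
\tilde a_u+\tilde b_v<\tilde a_u+b_v\le\tilde a_l+b_v=y_v-t<0,
\]
and both positive parts are zero.
\end{proof}

\begin{theorem}[Bertrand {\cite[Theorem~5.5]{bertrand}}]\label{th:main}
For all marginals satisfying~\eqref{eq:order}, Algorithm~\ref{alg:main} stops after at most $p-1$ iterations and returns $m=\pi^*$. The returned matrix $r$ satisfies the KKT conditions~\eqref{eq:kkt} for some $a$ and $b$.
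\end{theorem}

\begin{proof}
The pair $(\pi^+,0)$ is at stage~$1$, with $a_u=\mu_u/q-1/(pq)$ and $b_v=\nu_v/p$. By Lemma~\ref{lem:step}, the stage rises by one at each iteration, until the loop stops or stage $p$ is reached.

At stage $p$, every $u<p$ satisfies
\[
0<\sum_v(a_u+b_v)_+=\mu_u\le\mu_p=\sum_v(a_p+b_v)\le\sum_v(a_p+b_v)_+,
\]
so $a_u\le a_p$ by Lemma~\ref{lem:compare}. If some $m_{p,v}=a_p+b_v$ were negative, the other entries of column $v$ would therefore be zero, contradicting $\nu_v>0$. The first $p-1$ rows are non-negative by~\eqref{eq:stage}. So the loop stops at stage $p$ at the latest, that is, after at most $p-1$ iterations.

At whichever stage it stops, $m\ge0$, and then~\eqref{eq:stage} gives $m_{u,v}=(a_u+b_v)_+$ in every row. Proposition~\ref{prop:criterion} completes the proof.
\end{proof}

\subsection{A Staircase Example}

For $\mu=\nu=\frac1{14}(1,4,9)$, the successive values of $252\,m$ are
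\[
\begin{pmatrix}-16&2&32\\2&20&50\\32&50&80\end{pmatrix}
\xrightarrow{\ k=2,\ t=\frac{14}{252}\ }
\begin{pmatrix}0&0&18\\-6&21&57\\24&51&87\end{pmatrix}
\xrightarrow{\ k=1,\ t=\frac{3}{252}\ }
\begin{pmatrix}0&0&18\\0&18&54\\18&54&90\end{pmatrix}.
\]
The output is
\[
\pi^*=\frac1{14}\begin{pmatrix}0&0&1\\0&1&3\\1&3&5\end{pmatrix},
\qquad
r=\frac1{14}\begin{pmatrix}3&1&0\\1&0&0\\0&0&0\end{pmatrix},
\]
and~\eqref{eq:kkt} holds with $a=\frac1{14}(1,3,5)$ and $b=\frac1{14}(-4,-2,0)$.

\begin{remark}[Cut indices can move]\label{rem:gap}
In \cite[Appendix~D]{bertrand}, the fifth and sixth invariants are deduced from the claim that iteration $l$ leaves the cut indices of later rows unchanged: $q_u(\tilde m)=q_u(m)$ for $u>l$. In the example, the first iteration moves the cut index of row~$2$ from $0$ to $1$, so this claim fails. The proof above never compares two cut indices.
\end{remark}

\section{How Many Iterations Are Needed?}\label{sec:count}

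The invariant determines the length of the loop directly from the marginals.

\begin{proposition}[Exact count]\label{prop:count}
The number of iterations of Algorithm~\ref{alg:main} is the number of indices $l\in\{1,\dots,p\}$ such that $\sum_u(\mu_u-\mu_l)_+>q\nu_1$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:count}.
\end{proof}

In particular, no iteration takes place exactly when $p\mu_1+q\nu_1\ge1$, in agreement with \cite[Proposition~2.5]{bertrand}. For $p\ge2$, the bound $p-1$ is attained exactly when $\mu_p-\mu_{p-1}>q\nu_1$.

If only $\pi^*$ and its multipliers are wanted, the loop can be avoided altogether. A monotone probability vector is a mixture of uniform laws on nested sets; this is the discrete form of Khintchine's theorem~\cite{steutel,jones}. Coupling the mixing variables is a known way to build joint laws~\cite{bryson}. We observe that coupling them in opposite orders gives $\pi^*$. Set
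\[
F_u=\sum_{i=1}^p\min(\mu_i,\mu_u),\qquad G_v=\sum_{j=1}^q\min(\nu_j,\nu_v).
\]
For $0<s<1$, let $A_s=\{u:F_u>s\}$ and $B_s=\{v:G_v>1-s\}$. These sets are non-empty because $F_p=G_q=1$.

\begin{proposition}[Sampling the optimizer]\label{prop:sampler}
Draw $S$ uniformly in $(0,1)$, and then $(U,V)$ uniformly in $A_S\times B_S$. The law of $(U,V)$ is $\pi^*$, and
\[
\pi^*_{u,v}=\bigl(W(F_u)-W(1-G_v)\bigr)_+,
\qquad\text{where}\quad
W(x)=\int_0^x\frac{\diff s}{|A_s|\,|B_s|}.
\]
The numbers $r_{u,v}=\bigl(W(1-G_v)-W(F_u)\bigr)_+$ are KKT multipliers for $\pi^*$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:sampler}.
\end{proof}

\begin{remark}
When $p\mu_1+q\nu_1\ge1$, splitting $(0,1)$ at $1-q\nu_1$ and $p\mu_1$ recovers the three components of Bertrand's sampler for $\pi^+$ \cite[Proposition~2.7]{bertrand}.
\end{remark}

\section{Conclusions}

Bertrand's algorithm turns an additive matrix into a truncated additive matrix with the same marginals, one row at a time, and any such matrix is optimal. The rows are treated in order of increasing mass, so a column that is cut in the current row is already zero in all earlier rows. This keeps the finished rows in the required form, and the same comparison shows that the last row needs no correction.

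\begin{thebibliography}{99}

\bibitem{bachem}
A.~Bachem and B.~Korte.
Minimum norm problems over transportation polytopes.
\emph{Linear Algebra and its Applications}, 31:103--118, 1980.

\bibitem{bertrand}
P.~Bertrand.
Maximizing Rényi entropy over the transportation polytope: structure and algorithm.
arXiv:2601.09347, 2026. Numbering refers to the version with this title.

\bibitem{blondel}
M.~Blondel, V.~Seguy, and A.~Rolet.
Smooth and sparse optimal transport.
In \emph{Proceedings of AISTATS}, 2018.

\bibitem{bryson}
M.~C. Bryson and M.~E. Johnson.
Constructing and simulating multivariate distributions using Khintchine's theorem.
\emph{Journal of Statistical Computation and Simulation}, 16:129--137, 1982.

\bibitem{calvillo}
G.~Calvillo and D.~Romero.
On the closest point to the origin in transportation polytopes.
\emph{Discrete Applied Mathematics}, 210:88--102, 2016.

\bibitem{held}
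M.~Held, P.~Wolfe, and H.~P. Crowder.
Validation of subgradient optimization.
\emph{Mathematical Programming}, 6:62--88, 1974.

\bibitem{jones}
M.~C. Jones.
On uniform and $\alpha$-monotone discrete distributions.
\emph{REVSTAT -- Statistical Journal}, 20(4):449--462, 2022.

\bibitem{lorenz}
D.~A. Lorenz, P.~Manns, and C.~Meyer.
Quadratically regularized optimal transport.
\emph{Applied Mathematics and Optimization}, 83:1919--1949, 2021. Numbering refers to arXiv:1903.01112.

\bibitem{romero}
D.~Romero.
Easy transportation-like problems on $K$-dimensional arrays.
\emph{Journal of Optimization Theory and Applications}, 66:137--147, 1990.

\bibitem{steutel}
F.~W. Steutel.
Note on discrete $\alpha$-unimodality.
\emph{Statistica Neerlandica}, 42:137--140, 1988.

\bibitem{wang}
W.~Wang and M.~Á. Carreira-Perpiñán.
Projection onto the probability simplex: an efficient algorithm with a simple proof, and an application.
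arXiv:1309.1541, 2013.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:count}}\label{app:count}

\begin{proof}
Suppose that the algorithm has reached stage $l$ with $m_{u,1}=0$ for all $u<l$; this holds for $l=1$. By~\eqref{eq:stage}, each row $u\ge l$ differs from row $l$ by a constant, and the row sums show that this constant is $(\mu_u-\mu_l)/q\ge0$. Since $b$ is non-decreasing, $m_{l,1}$ is the smallest entry of rows $l,\dots,p$. Summing the first column gives
\[
\nu_1=(p-l+1)\,m_{l,1}+\frac1q\sum_u(\mu_u-\mu_l)_+.
\]
Iteration $l$ takes place if and only if $m_{l,1}<0$, hence if and only if $\sum_u(\mu_u-\mu_l)_+>q\nu_1$. In that case $k\ge1$, the iteration sets $m_{l,1}$ to zero, and the supposition holds at stage $l+1$. Finally, $\sum_u(\mu_u-\mu_l)_+$ is non-increasing in $l$, so once the inequality fails it fails for all later indices.
\end{proof}

\section{Proof of Proposition~\ref{prop:sampler}}\label{app:sampler}

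\begin{proof}
Put $\mu_0=F_0=0$. Then $F_i-F_{i-1}=(p-i+1)(\mu_i-\mu_{i-1})$, and $A_s=\{i,\dots,p\}$ for $F_{i-1}<s<F_i$. Therefore
\[
\mathbb{P}(U=u)=\int_0^{F_u}\frac{\diff s}{|A_s|}=\sum_{i=1}^u(\mu_i-\mu_{i-1})=\mu_u.
\]
The same computation with $1-S$ in place of $S$ shows that $V$ has law $\nu$. Next, $(u,v)\in A_s\times B_s$ if and only if $1-G_v<s<F_u$. As $W$ is increasing, it follows that
\[
\mathbb{P}(U=u,\,V=v)=\bigl(W(F_u)-W(1-G_v)\bigr)_+.
\]
Apply Proposition~\ref{prop:criterion} with $a_u=W(F_u)$ and $b_v=-W(1-G_v)$.
\end{proof}

\end{document}
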